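# Checkpoints Against Drift: The Optimal Drift Exponent for Learning with Finite Universes and Archives

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system that reweights its own data and regularizers optimizes a moving objective. The PRAXIS analysis bounds the average squared gradient of SGD in such a system by a term linear in the cumulative objective drift $V$, which is optimal for unstructured objective sequences. We show that it is not optimal when the objectives are mixtures of $d+1$ fixed losses, as they are with finitely many universes and programs. Starting each gradient step from the best stored checkpoint replaces $V$ by $V^{1-2^{-d}}$. Average stationarity then holds without any restriction on drift. A matching lower bound for zero-respecting learners shows that the exponent $1-2^{-d}$ is optimal for every $d$. The results concern smooth nonconvex losses and do not depend on the number of parameters.

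## 1 Introduction

Curricula, robust reweighting and self-improving pipelines change the training objective in response to the model being trained. PRAXIS [1] describes such systems through a Generator that weights data universes, an Archive that weights symbolic programs, and a Learner that runs SGD. Its stationarity theorem [1, Theorem 5.14] gives, after tuning, an average squared gradient of order $\sqrt{(1+V)/T}$ over $T$ rounds. Guan, Zhou and Liang [2] showed that this rate is optimal for general objective sequences. It does not vanish when $V$ grows linearly, which a fixed KL trust region allows. However, the objectives of PRAXIS are reweightings of finitely many fixed losses, so progress made under earlier weights can be reused. We determine by how much this reduces the cost of drift.

The contributions are:

i) a checkpoint Learner that satisfies the bound of [1] with the same constants, and also with the drift term replaced by $O_d(\min\{(1+V)^{1-2^{-d}},\,T^{d/(d+2)}\})$, with a stepsize rule that knows neither $V$ nor $d$;

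ii) a version that uses only one noisy loss evaluation per round on average;

iii) a matching lower bound for the exponent $1-2^{-d}$, and a proof that constant-step SGD gains nothing from the mixture structure, even with two universes.

## 2 Preliminaries

The parameter space $\Theta$ is a Euclidean space of arbitrary finite dimension. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\|F\|_\infty=\sup_\theta|F(\theta)|$ and, for an integer $d\ge1$,
$$\alpha=1-2^{-d}.$$

We use two standard facts. First, a nonnegative $L$-smooth function satisfies $\|\nabla F\|^2\le2LF$. Second, by Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

A class $\mathcal F$ of functions $\Theta\to[0,M]$ has **rank at most $d$** if the differences of its members span a space of dimension at most $d$. The mixtures of $d+1$ fixed losses form such a class.

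## 3 Problem Formulation

In round $t=0,\dots,T-1$, the system sets an $L$-smooth objective $F_t\in\mathcal F$, where $\mathcal F$ has rank at most $d$. This choice may depend on the whole past. The Learner then selects $\theta_t$ and receives one stochastic gradient $g_t$ with
$$\mathbb E[g_t\mid\mathcal G_t]=\nabla F_t(\theta_t),\qquad \mathbb E\big[\|g_t-\nabla F_t(\theta_t)\|^2\mid\mathcal G_t\big]\le\sigma^2 .$$
Here $\mathcal G_t$ is the history before the gradient is drawn, including $F_t$ and $\theta_t$. The pair $(F_0,\theta_0)$ is deterministic, and $F_{\min}$ is a common lower bound for the objectives. Set
$$S_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(\theta_t)\|^2,\qquad V=\sum_{t=0}^{T-2}\mathbb E\|F_{t+1}-F_t\|_\infty .$$
For SGD with stepsize $\eta\le1/L$, the guarantee of [1] is
$$S_T\le\eta L\sigma^2+\frac{2}{\eta T}\big(F_0(\theta_0)-F_{\min}+V\big).\tag{1}$$

PRAXIS has bounded rank. With a finite universe set $\mathcal U$ and $m$ fixed programs and gates, its objective is
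$$F_t(\theta)=\sum_{u\in\mathcal U}\sum_{j=1}^m q_t(u)\,w_{j,t}\,\mathcal L_{u,j}(\theta).$$
Here $q_t$ and $w_t$ are the Generator and Archive weights. The function $\mathcal L_{u,j}\in[0,M]$ is the supervised loss on universe $u$ plus the penalty of program $j$. Hence $d\le|\mathcal U|m-1$. Smoothness and unbiasedness remain assumptions, as in [1]. The weights are part of the system's state, so they are available before $\theta_t$ is selected.

Some results use an explicit **mixture model with budget $P$**. In this model $F_t=\sum_{i=0}^d\mu_t(i)\mathcal L_i$, each $\mathcal L_i:\Theta\to[0,M]$ is $L$-smooth, and the observed probability vectors $\mu_t$ satisfy $\sum_t\|\mu_{t+1}-\mu_t\|_1\le P$ almost surely. The cumulative drift is then at most $MP/2$.

## 4 Solution Approach

We change only the Learner. The Generator and Archive may follow any rules.

### 4.1 Learner Update

**Best-checkpoint SGD** stores points $y_0,y_1,\dots$, starting from $y_0=\theta_0$. In round $t$ it sets
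$$\theta_t\in\operatorname*{arg\,min}_{y\in\{y_0,\dots,y_t\}}F_t(y),\qquad y_{t+1}=\theta_t-\eta_tg_t .\tag{2}$$
For mixtures, it suffices to evaluate the $d+1$ component losses once at each new checkpoint. Later comparisons are inner products with the current weights. The idea of improving the stored solution that best fits the current weights is due to Natarajan and Tadepalli [3], who used it in reinforcement learning.

### 4.2 Sampling and Estimation

Exact losses may be unavailable. In the mixture model, a *probe* of $(i,y)$ returns a fresh sample in $[0,M]$ with conditional mean $\mathcal L_i(y)$. Fix a radius $h>0$, put $\bar K=1+\lfloor P/h\rfloor$, and suppose $(d+1)\bar K\le T$.

The **sampled version** runs in blocks. The *anchor* of a block is the weight vector of its first round. A new block opens when $\mu_t$ is more than $h$ from the anchor in $\ell_1$. Block $k$ has three steps.

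1. Estimate each $\mathcal L_i(y_k)$ by the mean of $\lfloor T/((d+1)\bar K)\rfloor$ probes.
2. Start from the point among $y_0,\dots,y_k$ with the least estimated loss at the anchor.
3. Run SGD with stepsize $\eta$ until the block ends, and store the resulting point as $y_{k+1}$.

There are at most $\bar K$ blocks, and therefore at most $T$ probes.

## 5 Theoretical Analysis of Checkpoint Dynamics

Subsection 5.1 bounds the total improvement available to a growing set of checkpoints. Subsection 5.2 turns this bound into stationarity guarantees, and Subsection 5.3 gives lower bounds. Proofs are in Appendix B.

### 5.1 Descent of the checkpoint envelope

**Definition 5.1 (Envelope descent).** For objectives $F_0,\dots,F_{K-1}$ and points $y_0,\dots,y_K$, let
$$a_k=\min_{j\le k}F_k(y_j)-\min_{j\le k+1}F_k(y_j)\ge0,\qquad D_K=\sum_{k=0}^{K-1}a_k .$$

**Lemma 5.2 (Envelope descent is sublinear in drift).** Let the objectives belong to a class of rank at most $d$, and put $\widehat V=\sum_{k=0}^{K-2}\|F_{k+1}-F_k\|_\infty$. For every choice of points:

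- (a) $D_K\le F_0(y_0)-F_{\min}+\widehat V$;
- (b) $D_K\le9dM\,(1+2d\widehat V/M)^{\alpha}$;
- (c) $D_K\le28dM\,K^{d/(d+2)}$.

Part (a) needs neither the rank condition nor the upper bound $M$.

**Interpretation.** A single iterate can lose to drift everything it has gained, and then has to regain it. The best stored loss is a concave function of the weights that can only decrease over time. Part (b), the main new estimate, shows that the weights must travel increasingly far per unit of improvement.

### 5.2 Average stationarity with sublinear drift dependence

**Theorem 5.3 (Main theorem).** Define
$$B=\min\Big\{F_0(\theta_0)-F_{\min}+V,\quad 9dM\Big(1+\frac{2dV}{M}\Big)^{1-2^{-d}},\quad 28dM\,T^{d/(d+2)}\Big\}.$$
For every $T\ge1$ and constant stepsize $\eta\in(0,1/L]$, best-checkpoint SGD satisfies
$$S_T\le\eta L\sigma^2+\frac{2B}{\eta T}.$$

In a closed loop, $V$ itself depends on the stepsize. The Learner can instead tune the stepsize by its observed descent $D_t=\sum_{s<t}a_s$.

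**Corollary 5.4 (No knowledge of drift or rank).** Let $\eta_t=\min\{1/L,\sqrt{(M+D_t)/(L\sigma^2T)}\}$, with $\eta_t=1/L$ if $\sigma=0$. Then
$$S_T\le\frac{2LB}{T}+5\sigma\sqrt{\frac{L(M+B)}{T}} .$$

**Interpretation.** The first entry of $B$ recovers (1). For fixed $d,L,M,\sigma$, the other entries give
$$S_T=O\Big(\min\Big\{\sqrt{(1+V)^{1-2^{-d}}/T},\ \ T^{-1/(d+2)}\Big\}\Big).$$
With two universes and a frozen archive, the factor $V^{1/2}$ in the tuned form of (1) becomes $V^{1/4}$. For every finite $d$, we have $S_T\to0$ whatever the Generator and Archive do. No trust region, stabilization or utility margin is required.

**Theorem 5.5 (Sampled losses).** In the mixture model with budget $P$, the sampled version with $\eta\le1/L$ satisfies
$$S_T\le8LMh^2+2\eta L\sigma^2+\frac{4B'}{\eta T},\qquad B'=9dM(1+dP)^\alpha+2M\bar K^{3/2}\sqrt{\frac{(d+1)\log2T}{T}} .$$
In particular, for fixed $d,L,M,\sigma$ and $1\le P\le T$, a Learner that knows $P$ and uses at most $T$ probes achieves
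$$S_T=O\Big(\sqrt{P^\alpha/T}+(P/T)^{6/11}\log^{1/4}(2T)\Big).$$

**Interpretation.** The first term dominates once $T\ge P^{1+11\cdot2^{-d}}\log^{11/2}(2T)$. In that range, sampling the losses costs only a constant factor.

### 5.3 Optimality of the drift exponent

**Definition 5.6 (Zero-respecting Learner [4, 5]).** A Learner is zero-respecting if $\theta_0=0$ and $\theta_t$ vanishes in every coordinate in which $g_0,\dots,g_{t-1}$ all vanish. It may otherwise be arbitrary. In particular, it may randomize, evaluate losses exactly, and know all future weights.

This class contains all linear-span methods started at zero, including both Learners of Section 4.

**Theorem 5.7 (Matching lower bound).** For every $d\ge1$ there are $c_d,C_d>0$ with the following property. Let $L,M>0$, $\sigma\ge0$, $P\ge1$ and $T\ge(1+\sigma^2/(LM))P^{30}$. There is an instance of the mixture model with budget $P$ on which every zero-respecting Learner has
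$$S_T\ge c_d\left(\frac{LMP^{\alpha}}{T}+\sigma\sqrt{\frac{LMP^\alpha}{T}}\right).$$
The weights of this instance are deterministic and satisfy $\mathrm{KL}(\mu_{t+1}\Vert\mu_t)\le C_d/P$.

**Proposition 5.8 (SGD does not benefit from low rank).** Let $J\ge1$ and let $T$ be a multiple of $J+1$. There is an instance with $d=1$, $M=4$, $L=\sigma=1$ and budget $P=2J$ on which SGD has $S_T\ge\frac1{30}\sqrt{J/T}$ for every constant stepsize $\eta\in(0,1]$.

**Interpretation.** Since $V\le MP/2$, Corollary 5.4 and Theorem 5.7 agree up to factors depending only on $d$. They determine the minimax rate of zero-respecting Learners in $P,T,L,M$ and $\sigma$ throughout the stated range. Proposition 5.8 shows that a sharper analysis of the original Learner could not have given this rate.

## 6 Conclusion and Future Work

For mixtures of $d+1$ losses, the drift term in the average-stationarity bound has optimal exponent $1-2^{-d}$, and restarting from the best checkpoint attains it. The price is loss evaluations and the storage of up to $T+1$ checkpoints. The gain is large for a few components. It is numerically negligible for the hundred or more components in the experiments of [1], and the lower bound shows that this rapid decay with $d$ is intrinsic to the exponent.

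Three questions remain. The lower bound covers zero-respecting Learners that receive gradients of the current objective only. The optimal rate when $P$ is a large power of $T$ is not determined, and we do not claim that $T^{-1/(d+2)}$ is optimal. Finally, we do not know whether loss evaluations can be avoided.

## References

[1] PRAXIS: Learning Dynamics of Self-Improving Models with Symbolic Archives. arXiv:2610.11803, 2026.

[2] Z. Guan, Y. Zhou, Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. ICLR, 2024.

[3] S. Natarajan, P. Tadepalli. Dynamic preferences in multi-criteria reinforcement learning. ICML, 2005.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

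[6] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[7] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.

[8] G. Robert, G. Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.

[9] N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

[10] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702, 2019.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 1974.

[12] P. Auer, N. Cesa-Bianchi, C. Gentile. Adaptive and self-confident on-line learning algorithms. Journal of Computer and System Sciences, 2002.

# Appendix

## A Related Work

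**Stationarity under Changing Objectives.** The one-step SGD inequality used below is classical [6]. Hazan, Singh and Zhang [7] introduced local regret for window-averaged losses. The closest results to ours are [1, 2], which measure stationarity for the current loss and pay linearly for drift before the stepsize is tuned. The zeroth-order bounds of Robert and Bianchin [8] are also linear in drift. Hallak [9] works with a gradient-variation budget and shows that some temporal regularity is needed when the decision precedes the loss. Our bounds are consistent with these negative results because we assume finite rank and a Learner that can compare checkpoints under the current objective.

**Stored Solutions and Concave Envelopes.** Natarajan and Tadepalli [3] store policies, choose one for each new weight vector and improve it. They evaluate this scheme empirically. Covering arguments for envelopes of affine functions are standard in the analysis of cutting-plane methods [10]. Lemma 5.2(c) is an argument of this kind, with a smoothing step in the spirit of Dudley's approximation of convex bodies [11]. We know of no earlier path-length bound like Lemma 5.2(b). The stepsize of Corollary 5.4 follows the self-confident tuning of [12].

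**Lower Bounds.** We adapt the chain function of [4] and the Bernoulli oracle of [5]. The new parts of our construction are an anisotropic path of weights and a system of gates. Together they place many hard chains inside $d+1$ bounded losses.

## B Theory Proofs

Auxiliary notation is local to each proof.

### B.1 Proofs for Section 5.1

**Proof of Lemma 5.2(a).** Put $E_k(F)=\min_{j\le k}F(y_j)$, which is 1-Lipschitz in $\|\cdot\|_\infty$. Rearranging the sum gives
$$D_K=E_0(F_0)-E_K(F_{K-1})+\sum_{k=1}^{K-1}\big(E_k(F_k)-E_k(F_{k-1})\big)\le F_0(y_0)-F_{\min}+\widehat V.\qquad\square$$

**Coordinates for (b) and (c).** Scale so that $M=1$. Take an Auerbach basis $\phi_1,\dots,\phi_d$ of the span of the differences under $\|\cdot\|_\infty$. If the dimension is smaller than $d$, pad with zero functions and zero coordinates. Then $F_k=F_0+\sum_ix_{k,i}\phi_i$, where
$$x_k\in[-1,1]^d,\qquad \Pi:=\sum_k\|x_{k+1}-x_k\|_1\le d\widehat V .$$
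Let $p_j=(\phi_i(y_j))_{i\le d}\in Q:=[-1,1]^d$, and define
$$\ell_j(x)=F_0(y_j)+\langle p_j,x\rangle,\qquad H_k=\min_{j\le k}\ell_j .$$
Then $a_k=H_k(x_k)-H_{k+1}(x_k)$, and $H_k(x_s)\in[0,1]$ for all $k,s$.

**Proof of Lemma 5.2(b).** We restrict the slopes of the envelope to a grid of hyperplanes and induct on the dimension.

*Step 1: Restricted envelopes.* Define
$$f_k(p)=\max_{0\le s<K}\big(H_k(x_s)-\langle p,x_s\rangle\big).$$
These functions are convex and continuous. They satisfy $f_k\ge f_{k+1}$ and $f_0-f_K\le1$. For a nonempty compact $S\subseteq Q$, put
$$H_k^S(x)=\min_{p\in S}\big(f_k(p)+\langle p,x\rangle\big),\qquad D(S)=\sum_{k=0}^{K-1}\big(H_k^S(x_k)-H_{k+1}^S(x_k)\big).$$
By definition, $H_k^Q(x_s)\ge H_k(x_s)$. For $j\le k$ we have $H_k\le\ell_j$, so $f_k(p_j)\le F_0(y_j)$ and $H_k^Q(x_s)\le\ell_j(x_s)$. Hence $H_k^Q(x_s)=H_k(x_s)$ and $D_K=D(Q)$.

We also have
$$D(\{p\})\le1,\qquad D(S\cup S')\le D(S)+D(S').\tag{3}$$
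The first bound follows by telescoping. The second holds because, when two numbers decrease, their minimum decreases by at most the sum of the two decreases.

*Step 2: Comparison.* Let $S'\subseteq S$ be compact and contain a minimizer $p^*$ for $H_K^S(x_{K-1})$. Suppose that, for all $k$ and $x$, the problems defining $H_k^S(x)$ and $H_k^{S'}(x)$ have minimizers within $\ell_\infty$ distance $\gamma$ of each other. We claim that
$$D(S)\le D(S')+\gamma\Pi.\tag{4}$$

Along a line segment, each envelope is concave and Lipschitz. Wherever it is differentiable, its derivative is the inner product of the direction with any minimizer. So $e_k=H_k^{S'}-H_k^S\ge0$ is $\gamma$-Lipschitz in $\ell_1$. Since $e_K(x_{K-1})=0$,
$$D(S)-D(S')=e_K(x_{K-1})-e_0(x_0)+\sum_{k=1}^{K-1}\big(e_k(x_{k-1})-e_k(x_k)\big)\le\gamma\Pi .$$

*Step 3: Removing one dimension.* An *$r$-slice* is a subset of $Q$ obtained by fixing $d-r$ coordinates. Put $A=1+2\Pi$. Taking $S'=\{p^*\}$ and $\gamma=2$ in (4) shows that $D(S)\le A$ for every slice.

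Let $S$ be an $r$-slice with $r\ge1$. For $\gamma>0$, set
$$S'=\{p\in S:\ p_i-p_i^*\in\gamma\mathbb Z\text{ for some free coordinate }i\}.$$
This set contains $p^*$ and is a union of at most $d(2/\gamma+1)$ slices of dimension $r-1$.

To check the hypothesis of Step 2, let $p$ and $p''$ minimize the convex function $f_k+\langle\cdot,x\rangle$ over $S$ and $S'$ respectively. If $\|p''-p\|_\infty\le\gamma$, there is nothing to prove. Otherwise, follow the segment from $p$ to $p''$. The coordinate that changes fastest meets its grid at a point $p'\in S'$ with $\|p'-p\|_\infty\le\gamma$. By convexity, the value at $p'$ is at most the value at $p''$. Thus $p'$ is also a minimizer over $S'$.

Suppose $D\le b$ on all $(r-1)$-slices, where $b>0$. Then (3) and (4) give
$$D(S)\le\gamma A/2+d(2/\gamma+1)b .$$
With $\gamma=2\sqrt{db/A}$, this yields
$$D(S)\le\min\{A,\ 2\sqrt{dAb}+db\}\le3\sqrt{dAb}.$$
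For the last inequality, use the second entry if $db\le A$ and the first entry otherwise.

*Step 4: Induction.* Let $b_r=9dA^{1-2^{-r}}$. By (3), $b_0$ bounds $D$ on $0$-slices. Moreover, $3\sqrt{dAb_{r-1}}=b_r$. Hence $D(Q)\le b_d\le9d(1+2d\widehat V)^\alpha$. $\square$

**Proof of Lemma 5.2(c).** Consider the Moreau envelopes
$$h_k(z)=\max_{x\in\mathbb R^d}\big(H_k(x)-\tfrac12\|x-z\|^2\big).$$
Each $h_k$ is concave, and $h_k+\frac12\|\cdot\|^2$ is convex. Put $u_k=h_k-h_{k+1}\ge0$. Both functions $\frac12\|\cdot\|^2\pm u_k$ are convex, so $u_k$ is 1-smooth. For all $z$ and $c$,
$$u_k(z)\le u_k(c)+\tfrac12\|\nabla u_k(c)\|^2+\|z-c\|^2\le2u_k(c)+\|z-c\|^2.\tag{5}$$

Let $z_k=x_k-p_{k+1}\in[-2,2]^d$. If $a_k>0$, then $H_{k+1}(x_k)=\ell_{k+1}(x_k)$. Using $H_{k+1}\le\ell_{k+1}$, we obtain
$$h_{k+1}(z_k)\le H_{k+1}(x_k)-\tfrac12\|p_{k+1}\|^2,\qquad h_k(z_k)\ge H_k(x_k)-\tfrac12\|p_{k+1}\|^2 .$$
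So $a_k\le u_k(z_k)$ for every $k$.

Divide $[-2,2]^d$ into $N^d$ equal cubes. Each center $c$ satisfies
$$\sum_ku_k(c)=h_0(c)-h_K(c)\le(1+2d+d/2)+2d\le6d .$$
Apply (5) to each $z_k$ and its nearest center. Summing gives $D_K\le12dN^d+4dK/N^2$. Take $N=\lfloor K^{1/(d+2)}\rfloor\ge K^{1/(d+2)}/2$. $\square$

### B.2 Proofs for Section 5.2

**Proof of Theorem 5.3.** By (2), $a_t\ge F_t(\theta_t)-F_t(y_{t+1})$. For any $\mathcal G_t$-measurable $\eta_t\le1/L$, smoothness and the gradient assumptions give
$$\mathbb E[a_t\mid\mathcal G_t]\ge\frac{\eta_t}2\|\nabla F_t(\theta_t)\|^2-\frac{L\eta_t^2\sigma^2}2 .\tag{6}$$
Lemma 5.2 holds on every sample path. Its bounds are concave in $\widehat V$, so Jensen's inequality gives $\mathbb ED_T\le B$. Sum (6) with $\eta_t=\eta$ and take expectations. $\square$

**Proof of Corollary 5.4.** By (6),
$$TS_T\le\mathbb E\sum_t\big(2a_t/\eta_t+\eta_tL\sigma^2\big).$$
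Since $a_t\le M$, we have $M+D_t\ge D_{t+1}$. Therefore $a_t/\sqrt{M+D_t}\le2(\sqrt{D_{t+1}}-\sqrt{D_t})$. It follows that
$$\sum_t\frac{a_t}{\eta_t}\le LD_T+2\sigma\sqrt{LTD_T},\qquad \sum_t\eta_tL\sigma^2\le\sigma\sqrt{LT(M+D_T)} .$$
Conclude with Jensen's inequality and $\mathbb ED_T\le B$. $\square$

**Proof of Theorem 5.5.** Let $\bar F_k$ be the objective at the anchor of block $k$. Since $\|\nabla\mathcal L_i\|^2\le2LM$, every round $t$ of this block has $\|\nabla F_t-\nabla\bar F_k\|^2\le2LMh^2$. Hence
$$\langle\nabla\bar F_k,\nabla F_t\rangle\ge\tfrac34\|\nabla F_t\|^2-2LMh^2 .$$
The current anchor is $\mathcal G_t$-measurable, so smoothness gives
$$\mathbb E\big[\bar F_k(\theta_t)-\bar F_k(\theta_t-\eta g_t)\mid\mathcal G_t\big]\ge\frac\eta4\|\nabla F_t(\theta_t)\|^2-2\eta LMh^2-\frac{L\eta^2\sigma^2}2.\tag{7}$$

Let $\rho$ be the largest absolute error among all loss estimates. Within block $k$, the differences on the left of (7) telescope to at most
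$$\min_{j\le k}\bar F_k(y_j)+2\rho-\bar F_k(y_{k+1}).$$
The anchor objectives have cumulative drift at most $MP/2$. By Lemma 5.2(b), the sum over all blocks is at most $9dM(1+dP)^\alpha+2\bar K\rho$.

Each estimate uses $n\ge T/(2(d+1)\bar K)$ fresh probes. Assign error zero to blocks that never open. By the conditional form of Hoeffding's lemma, each of the $(d+1)\bar K\le T$ errors is sub-Gaussian with variance proxy $M^2/(4n)$. The maximal inequality, which needs no independence, gives
$$\mathbb E\rho\le M\sqrt{\frac{\log2T}{2n}}\le M\sqrt{\frac{(d+1)\bar K\log2T}{T}} .$$
Summing (7) proves the first claim.

For the rate, take $h=(P/T)^{3/11}$, so that $\bar K\le2T(P/T)^{8/11}$. Every Learner satisfies $S_T\le2LM$. If $(d+1)\bar K>T$, then $P/T$ is bounded below by a constant and this trivial bound suffices. Otherwise, take $\eta=\min\{1/L,\sqrt{B'/(L\sigma^2T)}\}$. Together with the trivial bound, the first claim gives $S_T=O(h^2+\sqrt{B'/T})$. Finally,
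$$B'/T=O\big(P^\alpha/T+(P/T)^{12/11}\sqrt{\log2T}\big).\qquad\square$$

### B.3 Proofs for Section 5.3

**Proof of Theorem 5.7.** The rescaling $F\mapsto MF(\sqrt{L/M}\,\cdot)$ reduces the claim to $L=M=1$. Below, $c$ and $C$ denote positive constants depending only on $d$.

The instance has $K$ stages. Each stage exposes a new hard chain of height $a$. The total height $Ka$ has order $P^\alpha$, while the losses stay bounded.

*Step 1: Parameters.* Put $n=\max\{1,\lfloor(P/2)^{2^{-d}}\rfloor\}$ and $A=1024$. Define
$$n_k=n^{2^{k-1}},\qquad N=\prod_{k=1}^dn_k=n^{2^d-1},\qquad a=n_d^{-2},\qquad K=N/a,\qquad R_k=Aan_k^2\le A .$$
Then $N\ge cP^\alpha$, $a\le C/P$ and $1/a\le K\le P^2$. Since $n_k=n\prod_{j<k}n_j$,
$$n_k^2\prod_{j>k}n_j=nN=1/a\qquad\text{for every }k.\tag{8}$$

Stage $i\le K$ consists of the rounds $t<T$ with $(i-1)T'\le t<iT'$, where $T'=\lceil T/K\rceil\le2T/K$. Let $J$ be the least positive integer with $J+\sigma^2J^2/a\ge2T'$. Put $\varepsilon=a/J$ and $p=\varepsilon/(\varepsilon+\sigma^2)$. We claim
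$$pT'\le J/2,\qquad\varepsilon\le K^{-7},\qquad\varepsilon\ge\tfrac14\max\big\{N/T,\ \sigma\sqrt{N/T}\big\}.\tag{9}$$

The first inequality restates the condition on $J$. The second follows from $2T/K\le(1+\sigma^2)a/\varepsilon^2$ and $T\ge(1+\sigma^2)K^{15}$. For the third, note that $J\le2T'$. If $\sigma>0$, we also have $J\le\lceil\sqrt{2aT'}/\sigma\rceil\le2\sqrt{2aT'}/\sigma$, because $aT'\ge T/K^2\ge\sigma^2$.

*Step 2: The weights.* Traverse the $N$ points of the grid $\prod_k\{0,1/n_k,\dots,1-1/n_k\}$ in snake order, with the first coordinate moving fastest. Consecutive points are then grid neighbors, and coordinate $k$ changes at most $\prod_{j\ge k}n_j$ times. Make $1/a$ such sweeps in alternating directions, obtaining $b_1,\dots,b_K$. Set
$$\beta_i=b_i+\frac{i}{16Kn}e_1\in[0,1]^d,\qquad x_{i,k}=R_k\tan\beta_{i,k}\in[0,2A].$$
The first coordinates of the $\beta_i$ are pairwise at least $1/(16Kn)$ apart.

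Identify $x\in\mathbb R^d$ affinely with the weight vector
$$\mu(k)=\frac{x^{(k)}+2A}{8Ad}\quad(1\le k\le d),\qquad\mu(0)=1-\sum_{k\ge1}\mu(k).$$
Stage $i$ uses the weights of $x_i$, all of which are at least $1/(4d)$.

On $[0,1]$, the derivative of $\tan$ lies in $[1,4]$. By (8),
$$\sum_i|x_{i+1,k}-x_{i,k}|\le4R_k\Big(a^{-1}\prod_{j>k}n_j+1\Big)\le8A/a .$$
If $n\ge2$, the weights therefore have path length at most $2/a\le P$. If $n=1$, there is only one stage. A single move changes $x^{(k)}$ by at most $8R_k/n_k\le8A\sqrt a$. Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(\mu_{t+1}\Vert\mu_t)\le Ca\le C/P$.

*Step 3: Chains and bumps.* Fix a smooth even function $\chi$ that is nondecreasing on $[0,\infty)$, vanishes on $[-1,1]$, equals $1$ outside $(-2,2)$, and has $|\chi'|\le2$. For $s\in\mathbb R^J$, with $s_0=2$, put
$$f(s)=\sum_{l=1}^J\chi(s_{l-1})\big(2\operatorname{sgn}s_{l-1}+\tanh s_l\big),\qquad\psi(v)=\frac a2+\frac\varepsilon6f(v/\sqrt\varepsilon)\in[0,a].$$
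Its partial derivatives are
$$\partial_lf=\chi(s_{l-1})\operatorname{sech}^2s_l+|\chi'(s_l)|\big(2+\operatorname{sgn}(s_l)\tanh s_{l+1}\big)\in[0,7],$$
where the second term is absent for $l=J$. This gives three properties.

- **(C1)** $|\partial_l\psi|\le2\sqrt\varepsilon$ and $\|\nabla\psi\|\le2\sqrt a$. Also $\|\nabla^2\psi\|\le C$, since the Hessian is tridiagonal with bounded entries.
- **(C2)** If $l\ge2$ and coordinates $l-1$ and $l$ vanish, then $\partial_l\psi=0$.
- **(C3)** If the last coordinate vanishes, then $\|\nabla\psi\|^2\ge c\varepsilon$. Indeed, the first $l$ with $|s_l|<2$ has $\partial_lf\ge\operatorname{sech}^22$.

For $z\in\mathbb R^d$, define
$$\varphi_i(z)=\prod_{k=1}^d\Big(1-\chi\big(8n_k\operatorname{dist}(z_k-b_{i,k},\pi\mathbb Z)\big)\Big).$$
These bumps are smooth, and those of one sweep have disjoint supports. If stage $i$ follows exactly $\ell$ complete sweeps, set
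$$Y_i(z,v_i)=a\ell+a\sum_{\substack{j<i\\ j\text{ in the sweep of }i}}\varphi_j(z)+\varphi_i(z)\psi(v_i),\qquad v_i\in\mathbb R^J .$$
For all values of $z,v_1,\dots,v_K$, disjointness gives
$$0\le Y_1\le\dots\le Y_K\le1,\qquad|\partial_{z_k}Y_i|\le16an_k.\tag{10}$$

*Step 4: Gates and losses.* Give stage $j$ two gate variables $r_j,\omega_j\in\mathbb R$. Set $W_0=0$ and
$$W_j=(1-\chi(r_j))W_{j-1}+\chi(r_j)\operatorname{sgn}(r_j)Y_j .$$
Then $W_K=\sum_j\lambda_j(r)Y_j$, where
$$\lambda_j=\chi(r_j)\operatorname{sgn}(r_j)\prod_{l>j}(1-\chi(r_l)),\qquad\sum_j|\lambda_j|\le1 .$$
By (10), $|W_{j-1}|\le Y_j$. Therefore
$$\partial_{r_j}W_K=|\chi'(r_j)|\big(Y_j-\operatorname{sgn}(r_j)W_{j-1}\big)\prod_{l>j}(1-\chi(r_l))\ge0.\tag{11}$$

Put $\tau_1=1/100$ and $\tau_j(x)=(x^{(1)}-x_{j-1,1})/(200A)$ for $j\ge2$. Step 2 gives
$$|\tau_j(x_i)|\le\tfrac1{100},\qquad\tau_{i+1}(x_i)=0,\qquad|\tau_j(x_i)|\ge cK^{-2}\ \text{ for }j\le i.\tag{12}$$
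With $r_0=2$, define
$$\begin{aligned}\Phi_x={}&\sum_{k=1}^d\big(R_k\cos z_k+x^{(k)}\sin z_k\big)+W_K\\&+\frac1K\sum_{j=1}^K\Big(\tfrac13\tanh^3r_j+\tanh r_j\sin^2\omega_j+\tau_j(x)\chi(r_{j-1})\sin\omega_j\Big).\end{aligned}$$
The Learner's parameter is $\theta=(\sqrt K\xi,v)$, where $\xi=(z,r,\omega)\in\mathbb R^{d+2K}$ and $v=(v_1,\dots,v_K)$.

We check boundedness and smoothness for every $x$ that corresponds to a probability vector. Such $x$ have norm at most $C$, so $|\Phi_x|\le C$.

Since $an_k^2\le1$, the $z$-partials of $Y_j$ of order at most two are bounded by $C$. By (C1), so are the norms of $\nabla_{v_j}Y_j$, $\partial_{z_k}\nabla_{v_j}Y_j$ and $\nabla^2_{v_j}Y_j$.

For fixed signs, the vector $\lambda$ is affine in each number $\chi(r_l)$, and it has $\ell_1$ norm at most one whenever these numbers lie in $[0,1]$. Hence each first or second partial derivative of $\lambda(r)$ has $\ell_1$ norm at most $C$.

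It follows that each second $\xi$-partial of $\Phi_x$ is bounded by $C$, as is each $\|\nabla_v\partial_{\xi_l}\Phi_x\|$. The $v$-Hessian is block diagonal and has norm at most $C$. After the scaling by $\sqrt K$, the function $\Phi_x$ is $C$-smooth in $\theta$.

For a sufficiently large $C_0=C_0(d)\ge2$, the function $F_x=\frac12+\Phi_x/C_0$ is thus 1-smooth with values in $[0,1]$. It is affine in the weights. So it is the mixture of the $d+1$ losses obtained at the vertices of the simplex.

*Step 5: The gradient is large until the current chain is finished.* Suppose that $x=x_i$, that $(r_j,\omega_j,v_j)=0$ for all $j>i$, and that the last coordinate of $v_i$ is zero. We show that
$$\|\nabla_\theta F_{x_i}\|^2\ge c\varepsilon.\tag{13}$$
By (9), it suffices to find a $\xi$-partial of $\Phi=\Phi_{x_i}$ of magnitude at least $cK^{-3}$, or to show $\|\nabla_{v_i}\Phi\|^2\ge c\varepsilon$.

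*Case 1: some $j\le i$ has $|r_j|<2$.* Take the least such $j$, so that $\chi(r_{j-1})=1$. Put $Z=\tanh^2r_j+\sin^2\omega_j$. By (11), (12) and $\operatorname{sech}^22>0.07$,
$$K\partial_{r_j}\Phi\ge0.07Z-\tfrac1{100}|\chi'(r_j)|,\qquad K\partial_{\omega_j}\Phi=(2\tanh r_j\sin\omega_j+\tau_j)\cos\omega_j .$$

- If $|r_j|\ge1$, then $Z\ge0.58$, and the first expression is at least $0.02$.
- If $|r_j|<1$ and $Z\ge|\tau_j|/2$, the first expression is at least $0.035|\tau_j|$.
- If $Z<|\tau_j|/2$, then $|2\tanh r_j\sin\omega_j|\le Z$ and $|\cos\omega_j|\ge1/2$. The second expression has magnitude at least $|\tau_j|/4$.

By (12), each possibility gives a partial derivative of magnitude at least $cK^{-3}$.

In the remaining cases $|r_i|\ge2$, so $W_K=\pm Y_i$ as a function of $(z,v)$.

*Case 2: $\varphi_i(z)<1$.* Some $k$ has $\operatorname{dist}(z_k-b_{i,k},\pi\mathbb Z)>1/(8n_k)$. Hence $\operatorname{dist}(z_k-\beta_{i,k},\pi\mathbb Z)\ge1/(16n_k)$, and
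$$|-R_k\sin z_k+x_{i,k}\cos z_k|=\frac{R_k|\sin(z_k-\beta_{i,k})|}{\cos\beta_{i,k}}\ge\frac{R_k}{32n_k}=32an_k .$$
By (10), $|\partial_{z_k}\Phi|\ge16an_k\ge1/K$.

*Case 3: $\varphi_i(z)=1$.* Then $\nabla_{v_i}\Phi=\pm\nabla\psi(v_i)$, and (C3) applies. This proves (13).

*Step 6: The oracle.* In each round, draw a fresh $\zeta\sim\mathrm{Bernoulli}(p)$. The *frontier* of $v_j$ is the coordinate following its last nonzero coordinate. It is the first coordinate if $v_j=0$, and it does not exist if the last coordinate is nonzero. The oracle returns $\nabla F_x(\theta)$ with every frontier entry multiplied by $\zeta/p$. It is unbiased. By (C1), its variance is at most
$$(1/p-1)\sum_j\frac{4\varepsilon\lambda_j^2}{C_0^2}\le\sigma^2 .$$

We claim that during stage $i$, all iterates and gradients vanish in the blocks $(r_j,\omega_j,v_j)$ with $j>i$. Consider a point where these blocks vanish. For $j>i$ we have $\lambda_j=0$, so $\nabla_{v_j}\Phi=0$. Since $\chi'(0)=0$, we also have $\partial_{r_j}\Phi=0$. Finally,
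$$K\partial_{\omega_j}\Phi=\tau_j(x_i)\chi(r_{j-1})=0,$$
by (12) if $j=i+1$, and because $\chi(0)=0$ if $j>i+1$. The claim follows by induction on rounds from the zero-respecting property.

In particular, no coordinate of $v_i$ has been revealed when stage $i$ begins. By (C2), the largest revealed index in $v_i$ increases by at most one per round, and only when $\zeta=1$. The expected number of such rounds in the stage is at most $pT'\le J/2$. By Markov's inequality, the last coordinate of $v_i$ stays zero throughout the stage with probability at least $1/2$.

Thus (13) holds with probability at least $1/2$ in every round, and $S_T\ge c\varepsilon$. The theorem follows from (9) and $N\ge cP^\alpha$. $\square$

**Proof of Proposition 5.8.** On $\mathbb R^2$, take
$$\mathcal L_0(v,\omega)=2-\cos v-\cos\omega,\qquad\mathcal L_1(v,\omega)=2-\sin v-\cos\omega .$$
Alternate between them in $J+1$ blocks of length $b=T/(J+1)$. Start at $(0,\pi/2)$, and add an independent uniform sign to the $\omega$-component of each gradient.

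*Noise.* With $y=\omega_t-\eta\sin\omega_t$,
$$\mathbb E[\sin^2\omega_{t+1}\mid\omega_t]=\sin^2\eta+\cos(2\eta)\sin^2y,\qquad|\sin y|\ge(1-\eta)|\sin\omega_t| .$$
For $\eta\le1/2$, this gives
$$\mathbb E\sin^2\omega_{t+1}\ge\eta^2/2+(1-\eta)^3\,\mathbb E\sin^2\omega_t ,$$
so $\mathbb E\sin^2\omega_t\ge\eta/6$ by induction. For $1/2<\eta\le1$, the conditional expectation is at least $\min\{\sin^2\eta,\cos^2\eta\}\ge1/6$. Thus the $\omega$-component always contributes at least $\eta/6$ to $S_T$. This settles the case $\eta>1/5$.

*Drift.* Let $\eta\le1/5$. At a switching time $s$, one of $|\sin v_s|$ and $|\cos v_s|$ is at least $1/\sqrt2$. Since $v$ moves by at most $\eta$ per round, that quantity is at least $1/2$ whenever $|t-s|\le1/(5\eta)$. One of the two adjacent blocks therefore has at least $\min\{b,1/(10\eta)\}$ rounds with $|\partial_vF_t(\theta_t)|\ge1/2$. Each round is counted for at most two switches. Hence
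$$S_T\ge\frac\eta6+\frac{J}{8T}\min\Big\{b,\frac1{10\eta}\Big\}\ge\min\Big\{\frac1{16},\sqrt{\frac{J}{120T}}\Big\}\ge\frac1{30}\sqrt{\frac JT}.\qquad\square$$
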